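# The optimal worst-case speed of alternating squared and cubic extrapolations on positive definite systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how much can be gained in the worst case by alternating squared and cubic cyclic extrapolations in an order fixed in advance. For symmetric positive definite linear systems with large condition number $\kappa$, in exact arithmetic, the best possible number of mappings per digit of accuracy is $\kappa/(\log\kappa)^{\gamma+o(1)}$. Here $\gamma=\log_3\xi=1.387\ldots$, and $\xi=4.591\ldots$ solves $(\xi-1)\log(\xi-1)=\xi$. One explicit aperiodic sequence of orders attains this speed in every dimension and from every starting point, without spectral information. Conversely, one matrix of size $O(\log\log\kappa)$ holds every prescribed sequence to this speed, from a starting point that depends on the sequence and on the number of iterations. When the largest eigenvalue is normalized to one, an adaptive choice between the same two orders needs only $O(\kappa e^{-\sqrt{\log\kappa}/30})$ mappings per digit.

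## 1 Introduction

Consider a mapping $F:\mathbb R^d\to\mathbb R^d$ with fixed point $x^*$, and its differences $\Delta^0x=x$ and $\Delta^px=\Delta^{p-1}F(x)-\Delta^{p-1}x$. A cyclic extrapolation of order $p$ uses $p$ mappings to compute

$$x_{k+1}=\sum_{i=0}^p\binom pi\sigma_k^i\Delta^ix_k,\qquad \sigma_k=\sigma_k^{(p)}=\frac{|\langle\Delta^px_k,\Delta^{p-1}x_k\rangle|}{\|\Delta^px_k\|^2}.\tag{1}$$

The squared case $p=2$ descends from Barzilai and Borwein (1988), through Raydan and Svaiter (2002) and the SQUAREM schemes of Varadhan and Roland (2008). Lepage-Saucier (2021) found that mixing in the cubic case $p=3$ often gives much better performance, and called the resulting methods alternating cyclic extrapolations (ACX).

The model problem is $F(x)=x-(Qx-b)$, with $Q$ symmetric positive definite of condition number $\kappa$. With $e_k=x_k-x^*$ and $q_i=e_k^\top Q^ie_k$, iteration (1) becomes

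$$e_{k+1}=(I-\sigma_kQ)^{p_k}e_k,\qquad\sigma_k=q_{2p_k-1}/q_{2p_k}.\tag{2}$$

Lepage-Saucier proved the contraction factor $\sqrt{1-1/\kappa}$ in the $Q^{-1}$ norm. This gives $O(\kappa)$ mappings per digit whatever the orders, so it cannot show what alternation contributes or how one should alternate.

Later results on related methods leave these questions open. Yang and Yuan (2026) showed that the Barzilai–Borwein method has the same worst-case factor as steepest descent. Gu (2026) proved superlinear convergence of cyclic steepest descent from almost every starting point, when the number of distinct eigenvalues is below twice the cycle length. The order $\sqrt\kappa$ is available from conjugate gradients, or from steps computed with known or estimated spectral bounds (Young, 1953; Pronzato and Zhigljavsky, 2011). In (2), however, the user chooses only the order, and the current error dictates the step length.

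This article solves the resulting scheduling problem. Let $\xi>2$ solve $(\xi-1)\log(\xi-1)=\xi$, so that

$$\log|1-u|\le\frac u{\xi-1}\quad(u\ge0),\qquad\text{with equality at }u=\xi,\tag{3}$$

and let $\gamma=\log\xi/\log3$. Over all prescribed sequences in $\{2,3\}$, the smallest worst-case number of mappings that reduces the error by a factor $\varepsilon\le1/4$ is

$$\frac{\kappa}{(\log\kappa)^{\gamma+o(1)}}\,\log\frac1\varepsilon\qquad(\kappa\to\infty).$$

Alternation can therefore give an unbounded speedup, although not a polynomial one. The original schemes ACX$^{3,2}$ and ACX$^{3,3,2}$ remain of order $\kappa$.

The two numbers in $\gamma$ have separate origins. A run of about $T$ cubic steps makes the next squared step much longer than $T$, unless the error has a component at an eigenvalue between roughly $T^{-3}$ and $T^{-1}$. Runs of all lengths thus force a slow trajectory to keep about $\log_3\log\kappa$ separated components. Short steps damp each component, and only longer steps can restore it, an effect that Zhou, Gu and Yuan (2026) call rebound. By (3), each component kept in this way multiplies the total step length by about $\xi$ or more.

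Section 2 describes the optimal sequence and Section 3 proves its rate. Section 4 proves the matching lower bound. Section 5 shows that an adaptive rule beats every prescribed sequence.

## 2 Aperiodic alternation

The *rank* of a positive integer is the exponent of the largest power of two that divides it. Put $g(r)=\lceil2^r/(r+1)^2\rceil$.

---

**Algorithm 1.** Input: a mapping $F$ and a starting point $x_0$.

1. For blocks $m=1,2,3,\ldots$ until convergence:
2. &emsp;let $r$ be the rank of $m$;
3. &emsp;perform $g(r)$ cubic extrapolations;
4. &emsp;perform one squared extrapolation.

---

Since $g(r)=1$ for $r\le5$, the algorithm agrees with ACX$^{3,2}$ in 63 blocks out of 64. Similar recursive patterns appear in the step-size schedules of Agarwal, Goel and Zhang (2021), Altschuler and Parrilo (2023), and Grimmer, Shu and Wang (2023). Those schedules prescribe the step lengths themselves.

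A *segment of rank $s$* consists of the blocks strictly between two consecutive multiples of $2^s$. It contains $2^{s-r-1}$ blocks of each rank $r<s$, and its sequence of orders depends only on $s$. The first $m$ blocks contain at most $2m+m\sum_r(r+1)^{-2}\le4m$ steps. Hence the first $k$ steps contain at least $\lfloor k/2^{s+2}\rfloor$ complete segments of rank $s$.

## 3 Convergence of the aperiodic scheme

Multiplying $Q$ by a positive scalar does not change the errors in (2). Assume in this section that the spectrum lies in $[1/\kappa,1]$, so that $1\le\sigma_k\le\kappa$. Take $\kappa$ large and write $l=\log\kappa$. The *cost* of a step is $p\sigma$, and the cost of a set of steps is the sum of their costs.

The first lemma is a Euclidean, localized form of the descent inequality of Lepage-Saucier (2021). For a cutoff $T$, let $q_i^+$ and $q_i^-$ be the parts of $q_i$ carried by the eigenvalues $\lambda>1/T$ and $\lambda\le1/T$. A prime marks the value after one step.

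**Lemma 1.** *Every step satisfies $q_0'\le(1-\sigma/\kappa)q_0$. A cubic step also satisfies*

$$(q_0^+)'\le(1-\sigma/T)q_0^++\sigma^5q_5^-.\tag{4}$$

**Proof.** For $n=2p-1$ and $u\ge0$,

$$1-u+u^n(u-1)-(1-u)^{n+1}=(1-u)\big(1-u^n-(1-u)^n\big)\ge0.$$

Set $u=\sigma\lambda$ and sum against the squared error components. Over the whole spectrum, the term $u^n(u-1)$ sums to zero by (2). Over $\lambda>1/T$, it therefore sums to $\sigma^n(q_n^--\sigma q_{n+1}^-)\le\sigma^nq_n^-$. ∎

Fix $M=2^s\in[\sqrt\kappa,2\sqrt\kappa)$ and a segment of rank $s$, with cost $\Sigma$. Count time from its start and normalize $\|e_0\|=1$. Call the segment *slow* if $\|e_k\|\ge1/2$ throughout. Call an eigenvalue $\lambda$ *visible* at time $k$ if

$$\prod_{i<k}|1-\sigma_i\lambda|^{p_i}\ge\kappa^{-6}.$$

The eigenvalues that are not visible contribute at most $\kappa^{-12}$ to $q_0$. The next lemma takes logarithms of this product, as in the potential-theoretic analyses of Pronzato and Zhigljavsky (2011) and Altschuler and Parrilo (2024).

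**Lemma 2.** *Let $G\ge l^2$, $1\le J\le l$ and $G^2\le T_0<\dots<T_J\le\kappa^{1/4}$. Let $r_j$ be the least rank with $g(r_j)\ge30lT_{j-1}$. Suppose that $\Sigma\le GM$. Suppose also that every block of rank $r_j$ whose step lengths are at most $Gl^5T_{j-1}$ contains a time at which an eigenvalue in $[G^2/T_j,1/T_{j-1}]$ is visible. Then $\Sigma\ge\xi^JM/4$.*

**Proof.** We have $2^{r_j}=O(l^3T_{j-1})$. The second half of the segment contains $J$ successive segments of a rank $s'$ with $2^{s'}\ge M/(4J)$. The $j$th contains $2^{s'-r_j-1}$ blocks of rank $r_j$, so one of these has cost $O(GJl^3T_{j-1})\le Gl^5T_{j-1}$.

We obtain times $k_1\le\dots\le k_J$ and eigenvalues $\lambda^{(j)}\in[G^2/T_j,1/T_{j-1}]$ visible at $k_j$. Let $k_0$ be the end of the first half, and define

$$A_j=\sum_{k<k_j,\ \sigma_k\le T_j}p_k\sigma_k,\qquad A_j'=\sum_{k<k_j,\ \sigma_k\le T_{j-1}}p_k\sigma_k\ge A_{j-1}.$$

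Visibility means that $\sum_{k<k_j}p_k\log|1-u_k|\ge-6l$, where $u_k=\sigma_k\lambda^{(j)}$. Bound the logarithm by $-u_k$ when $\sigma_k\le T_{j-1}$, by (3) when $T_{j-1}<\sigma_k\le T_j$, and by $u_k\log(G^2)/G^2$ otherwise. Division by $\lambda^{(j)}$ gives

$$-A_j'+\frac{A_j-A_j'}{\xi-1}+\rho\ge0,\qquad\rho=\Sigma\frac{\log G^2}{G^2}+6lT_J=o(M).$$

Thus $A_j-\rho\ge\xi(A_{j-1}-\rho)$. The first half has at least $M/2-1$ steps, of which at most $M/G$ are longer than $T_0$. Hence $A_0\ge M/2$, and $\Sigma\ge A_J\ge\xi^JM/4$. ∎

**Theorem 1.** *There are absolute constants $c,\kappa_0>0$ such that, for every symmetric positive definite $Q$ with condition number $\kappa\ge\kappa_0$ and every starting point, Algorithm 1 satisfies*

$$\|e_k\|\le2\exp\left(-c\,\frac k\kappa\Big(\frac{\log\kappa}{\log\log\kappa}\Big)^{\gamma}\right)\|e_0\|\qquad(k\ge0).$$

**Proof.** We first show that a slow segment has $\Sigma\ge c'M(l/\log l)^\gamma$ for an absolute $c'>0$. Put $G=l^2$. Since $\gamma<2$, we may assume $\Sigma\le GM$. Let $T_0=l^4$ and $T_j=l^{26}T_{j-1}^3$, and take $J$ maximal with $T_J\le\kappa^{1/4}$. Then $3^J\asymp l/\log l$, so it suffices to verify the last hypothesis of Lemma 2.

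Write $T=T_{j-1}$, $t=l^7T$ and $a=t^{-3}/4$. Consider a block of rank $r_j$ whose steps have length at most $t$. It has $g$ cubic steps, where $30lT\le g\le t^2/3$. Suppose that no eigenvalue in $[a,1/T]$ is visible during the block.

Let $Z$ be the part of $q_3$ carried by $\lambda<a$ at the start of the block. Since $6gta\le1/2$, this part stays in $[Z/2,Z]$ during the cubic steps. Thus $q_5^-\le a^2Z+\kappa^{-12}$. With $\alpha=\min(1,\sigma/T)\ge1/T$, inequality (4) gives

$$(q_0^+)'\le(1-\alpha)q_0^++\alpha t^5(a^2Z+\kappa^{-12}).$$

After the cubic steps, therefore, $q_0^+\le\kappa^{-12}+t^5(a^2Z+\kappa^{-12})$. The squared step has length $q_3/q_4\le t$, so

$$\frac Z2\le tq_4\le t(q_0^++\kappa^{-12}+aZ)\le\frac Z{16}+\frac Z4+3\kappa^{-6}.$$

Hence $Z\le16\kappa^{-6}$ and $q_0\le q_0^++\kappa^{-12}+\kappa^3Z=O(\kappa^{-3})$, which contradicts slowness. Since $a\ge G^2/T_j$, the hypothesis is verified.

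By Lemma 1, the error norm never increases, and a segment multiplies it by at most $\exp(-\Sigma/(6\kappa))$. A segment that is not slow halves it. Since $Ml^2/\kappa\to0$, every segment multiplies it by at most $\exp(-c'M(l/\log l)^\gamma/(6\kappa))$. Counting complete segments proves the theorem. ∎

The rate also holds locally for a nonlinear $F$ that is differentiable at $x^*$, provided $Q=I-F'(x^*)$ satisfies the same assumptions. Indeed, $\Delta^ix=(-Q)^ie+o(\|e\|)$, so a step differs from (2) by $o(\|e\|)$. The linear steps are continuous and homogeneous, so the same is true of a whole segment. Sufficiently near $x^*$, each step still contracts, and the theorem holds with $c/2$ in place of $c$.

## 4 Optimality among prescribed sequences

Slow trajectories will be constructed backward in time. Let $Q$ be diagonal with distinct eigenvalues. A *state* is a list of positive weights $w_\lambda$, the squared error components. Write $n=2p-1\in\{3,5\}$. The following description of the preimages of a state appears, for a fixed cycle length, in Gu (2026, Lemma 5.1).

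**Lemma 3.** *The function*

$$\Phi(\theta)=\sum_\lambda w_\lambda\Big(\frac\lambda{\lambda-\theta}\Big)^n$$

*has exactly one root between any two consecutive eigenvalues. For any such root, put $\sigma=1/\theta$. The extrapolation of order $p$ from the state $w_\lambda|1-\sigma\lambda|^{-2p}$ has step length $\sigma$ and leads to the state $w_\lambda$.*

**Proof.** Between consecutive eigenvalues, $\Phi$ increases from $-\infty$ to $+\infty$. The new state has $q_{n+1}-\theta q_n=\theta^{n+1}\Phi(\theta)=0$. ∎

In this section and the appendix, time $\tau$ runs backward, and a step means a choice of root in Lemma 3.

The matrix has three large eigenvalues $1<C<\Lambda$, with weights $W_1,W_2,W_3$. It also has small eigenvalues $\lambda_1>\dots>\lambda_{J+1}$, called *levels*, with weights $w_i$. Put

$$Z_n=\sum_iw_i\lambda_i^n,\qquad y=\log_C(W_1/W_2),\qquad z=\log_\Lambda(W_1/W_3).$$

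A state is *ready* if $y,z\in[1.9,5.7]$, and *spent* if $y,z\in[5.8,11.8]$.

Let $f_n(z)=n+1-z/n$. Define $\bar z_0=3$ and $\bar z_{\tau+1}=f_{n_\tau}(\bar z_\tau)\in[2,5.6]$, and set

$$\omega_\tau=\Lambda^{-\min(1,\bar z_\tau/n_\tau)}\in[\Lambda^{-1},\Lambda^{-0.4}].$$

The *duration* of a set of steps is $C^{0.9}\sum\omega_\tau$. It depends on the orders but not on the states. The next lemma, proved in the appendix, says that short steps can bring $W_1$ close to a prescribed value at a prescribed time, whatever the orders.

**Lemma 4.** *Fix $\delta>0$. Take $C$ large, then $\Lambda$ large, then $D$ large and $\lambda_1$ small. Consider an interval of duration between $D$ and $20D$ that starts in a spent state with $\log W_1=H$. Let $R\ge H$ and*

$$2R-H+\delta D\le H^*\le H+20D.$$

*Assume that, at the start, one of the following holds:*

*(i) $\log Z_5\le H$ and $\log Z_3\le R$;*

*(ii) $\log Z_5\le R$, and the interval begins with cubic steps of duration at least $D$.*

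*If the interval contains a squared step, assume also that $\log Z_3\le H^*-\delta D$ at the start. Then steps of length at most $2$ can be chosen so that the interval ends in a ready state with $|\log W_1-H^*|\le\delta$.*

**Theorem 2.** *For every $\epsilon>0$ and every sufficiently large $\kappa$, there is a positive diagonal matrix $Q$ of size $O(\log\log\kappa)$ and condition number $\kappa$ with the following property. For every $N$ and all $p_0,\ldots,p_{N-1}\in\{2,3\}$, some $e_0\ne0$ satisfies*

$$\|e_N\|\ge\frac12\exp\Big(-\frac N\kappa(\log\kappa)^{\gamma+\epsilon}\Big)\|e_0\|.$$

**Proof.** We define a schedule of long steps, verify that it can be realized, and bound its cost.

### Parameters and shots

Fix $\beta\in(2.9,3)$ and $\Gamma>\xi$ with $\log\Gamma/\log\beta<\gamma+\epsilon$. Choose $\eta\in(0,0.01)$ such that

$$\beta(2+\eta)\le6-7\eta.\tag{5}$$

Take $\delta$ small in terms of these numbers, then $C$ and $\Lambda$ as in Lemma 4, and finally $\ell_1$ large. Set

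$$\ell_i=\beta^{i-1}\ell_1,\quad\lambda_i=\xi e^{-\ell_i},\quad L_{2i-1}=(1-\eta)\ell_i,\quad L_{2i}=\ell_i,\quad t_k=e^{L_k}.$$

Every large $\kappa$ equals $\Lambda/\lambda_{J+1}$ for some $J\le\log_\beta\log\kappa$ and some $\ell_1$ in a fixed interval $[\ell^*,\beta\ell^*]$. Below, $O(\cdot)$ is uniform in $\ell_1$, $J$ and the orders, and $o(1)$ tends to zero uniformly as $\ell_1\to\infty$.

In backward time, read first $\lceil\sqrt\kappa\rceil$ squared steps, then $p_{N-1},\ldots,p_0$, then squared steps indefinitely.

A *shot of index $k\in\{1,\ldots,2J\}$* is a step with $|\log(\sigma/t_k)|\le\delta$. Its *class* is $\lceil k/2\rceil$. Put $Z_n^{(k)}=\sum_{2i>k}w_i\lambda_i^n$. A shot can be fired from any ready state with

$$\big|\log W_1-\log(t_k^nZ_n^{(k)})\big|\le\delta+o(1),\qquad\sum_{2i\le k}w_i=o(W_1).\tag{6}$$

Indeed, for $|\log(\theta t_k)|\le\delta$, the positive terms of $\Phi$ add up to between $W_1$ and $e^\delta W_1$. The negative terms add up to $-(1+o(1))\theta^{-n}Z_n^{(k)}$. Since $n\ge3$, $\Phi$ changes sign on this interval. After the shot, the state is spent and $W_1\asymp Z_n^{(k)}/t_k$.

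The steps between consecutive shots form a *window*. They are supplied by Lemma 4, and there are $O(D)$ of them.

Put $v_i=w_i\lambda_i^3/(w_{J+1}\lambda_{J+1}^3)$. For $i\le J$, Lemma 3 and the equality case of (3) give three rules.

* **(a)** A window step, or a shot of index $k<2i$, raises $\log v_i$ by $(2+o(1))\lambda_ip\sigma$.
* **(b)** A shot of index $2i$ lowers $\log v_i$ by an amount between $5$ and $8$. This amount is at least $(2+\delta)\lambda_ip\sigma/(\Gamma-1)$.
* **(c)** A shot of index $k>2i$ lowers $\log v_i$ by $2p\log(\lambda_it_k)+O(1)$, and $\log(\lambda_it_k)\ge0.65L_k$.

### The schedule

*Requests.* Indices are selected through requests filed just after a shot. A request for index $m$ remains pending until a shot of index at least $m$ is fired. The *target* is the largest pending index, or $1$ if there is none. The next index moves one unit toward the target, or stays put if it equals the target. A shot whose index equals its target is *requested*.

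Every other shot belongs to a monotone climb, which ends at a requested shot or at the end, or to a monotone descent, which begins at a requested shot or at the start. Therefore

$$\#\{\text{unrequested shots of index }k\}\le2\big(1+\#\{\text{requested shots of index}>k\}\big).\tag{7}$$

The squared shots follow one such system. The cubic shots of each episode, defined below, follow a separate one.

*Requests for squared shots.* Let $S_i=Kt_1\Gamma^i$, where the constant $K$ is fixed in the next subsection. Define $h_i(\tau)$ at the state preceding step $\tau$. It is zero after the last cubic step, and

$$h_i(\tau)=\begin{cases}\min\{5\ell_i,\ h_i(\tau+1)+3\lambda_iS_i\}&\text{if step }\tau\text{ is cubic},\\ \max\{0,\ h_i(\tau+1)-\ell_i^{-2}\}&\text{if step }\tau\text{ is squared}.\end{cases}$$

This quantity anticipates the growth of $\log v_i$ in the cubic runs to come. Put

$$\psi_i=\log v_i+h_i+\eta\ell_i/2.$$

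Call level $i$ *full* if $\log v_i\ge-\eta\ell_i$. After each squared shot, level $i\le J$ requests index $2i$ if $\psi_i>0$, and index $2i-1$ if it is not full.

*Timing.* A maximal cubic run is *$k$-long* if its duration is at least $4L_k$. A squared step is *$k$-good* if a $k$-long run follows it immediately, or if none starts within duration $2L_k$ after it. Squared shots of index $k$ will be fired only at $k$-good steps.

A *round* begins just after a squared shot, of index $k$ and class $j$. The next squared index $k'$ is selected at once. There are two cases.

1. No $k$-long run follows immediately. Let $\tau_1$ be the first squared step separated from the last shot by duration at least $L_k$. This duration is at most $5L_k+1$.

2. A $k$-long run follows immediately. Let $\tau_1$ be the squared step just after the run, and perform an *episode of class $j$*, as follows.
   * Fire a cubic shot of index $2j-1$ after a window of duration in $[L_k,L_k+1]$.
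   * While the rest of the run has duration at least $3L_k$, fire another cubic shot after a window of duration in $[L_m,L_m+1]$, where $m$ is the previous index. The episode ends with its last shot.
   * The levels $i<j$ are *maintained*. Level $j$ is also maintained if $h_j=5\ell_j$ when the round begins. A maintained level $i$ requests index $2i$ whenever $\log v_i$ exceeds its value after the first cubic shot by more than $1/4$.

The round ends with a squared shot at $\tau_1$ if that step is $k'$-good. Otherwise it ends with a squared shot just before the next $k'$-long run. Its last window has duration in $[L_k,12L_k]$. In case 2, this window begins with cubic steps of duration at least $L_k$.

The construction starts as if a squared shot of index $1$ had just been fired, in a spent state with $W_1=1/t_1$ and $v_i=e^{-\eta\ell_i/2}$ for $i\le J$. The initial squared steps make this time good and give $h_i=\psi_i=0$. The construction stops at the first squared shot after $p_0$ has been read. Its number of steps $M$ lies in $[\sqrt\kappa,N+2\sqrt\kappa]$.

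### The cost of an episode

Consider an episode of class $j$, or an initial part of it ending with a shot, with $g$ steps. We prove three estimates.

* **(d)** At each shot, $\log v_i$ for a maintained level exceeds its value after the first shot by at most $1/3$.
* **(e)** The cost is at most $S_jg+O(t_{2j-1})$.
* **(f)** The total downward movement of $\log v_i$ is $O(\lambda_iS_ig)$, plus $O(\ell_j)$ if $i<j$.

A window followed by a shot of index $m<2i$ raises $\log v_i$ by $O(\lambda_it_m)$. These amounts sum to $o(1)$ along a climb. A window followed by a shot of index at least $2i$ lowers $\log v_i$ by at least $4$. This proves (d).

Let $E_i$ be the cost of the windows and of the shots of index below $2i$. Let $\nu_i$ count the requested shots of index $2i$. At most one of these follows the last request of level $i$. At that request, the net growth of $\log v_i$ since the first shot exceeds $1/4$.

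By (a) and (b), these shots therefore cost at most $(\Gamma-1)E_i+O(t_{2i})$. There are none unless $\lambda_iE_i\ge1/9$, so $\nu_i=O(\lambda_iE_i)$. Using (7), we get $E_1=O(t_1g)$, $E_{j+1}=O(E_j)$ and

$$E_{i+1}\le\Gamma E_i+O(t_{2i+1})\Big(1+\sum_{i<r\le j}\lambda_rE_r\Big)\qquad(i<j).$$

Put $U_i=\Gamma^it_1g+t_{2i-1}$ and $\chi=\max_{i\le j}E_i/U_i$. The last term above is at most $O(t_{2i+1})+O(e^{-\eta\ell_{i+1}})\chi U_{i+1}$. Since $\Gamma U_i\le U_{i+1}$, iteration gives $\chi\le O(1)+o(1)\chi$. Thus $E_i=O(U_i)$, which proves (e) for a suitable $K$.

Since $\lambda_it_{2i-1}=o(1)$, the condition $\lambda_iE_i\ge1/9$ forces $E_i=O(S_ig)$. Hence $\nu_i=O(\lambda_iS_ig)$. By (b), (c) and (7), the downward movement is $O(\nu_i+\sum_{r>i}\ell_r\nu_r)$, plus $O(\ell_j)$ if $i<j$. This proves (f).

### Feasibility

We show by induction that every shot can be fired, and that after each squared shot of index $k$ and class $j$,

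$$\text{all levels }i>j\text{ are full},\qquad\psi_i\le\tfrac12\ \ (i\le J),\qquad v_i\le e^{L_k/100}(\lambda_it_k)^{-4}\ \ (2i<k).\tag{8}$$

The estimates used to justify a shot involve only the steps that precede it.

*Growth of $\psi_i$.* In an episode, a level $i\le J$ that is not maintained starts with $h_i<5\ell_i$. This holds by definition if $i=j$, and by (8) if $i>j$. So $h_i$ falls by exactly $3\lambda_iS_i$ at each step. By (a), (c), (d) and (e), the net rise of $\psi_i$ from the start of the round to any cubic shot is at most

$$0\quad(i<j),\qquad\tfrac13+o(1)\quad(i=j),\qquad O(\lambda_it_{2j-1})\quad(i>j).\tag{9}$$

The last window adds $O(L_k/\ell_i^2)$.

If $k'\ge2i$, rules (b) and (c) show that the round ends with $\psi_i<0$. They also give the last part of (8). If $k'<2i$, the last shot adds $O(\lambda_it_{k'}+\ell_i^{-2})$. Thus $\psi_i\le1/3+o(1)$ when a round first leaves it positive. A climb to index $2i$ then begins. The rounds of this climb before the last have $j<i$ and add $o(1)$ in total. This proves the middle part of (8).

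*Fullness.* Levels above $j$ are not lowered before the last shot of the round, and that shot lowers no level above its own class. If the class drops to $j-1$, then level $j$ was full when the round began, since it would otherwise have requested $2j-1$. By (8) it was not maintained, so it stays full. This proves the first part of (8).

*Windows and shots.* At the start of each window, rescale the weights so that $w_{J+1}\lambda_{J+1}^3=1$. This quantity changes by a factor $1+o(1)$ during the window and the following shot. Apply Lemma 4 with the following parameters, where $H$ is shown up to $O(1)$.

| Window | $D$ | $H$ | $R$ | $H^*$ |
|---|---|---|---|---|
| squared to squared | $L_k$ | $-L_k$ | $1$ | $3L_{k'}$ |
| squared to cubic | $L_k$ | $-L_k$ | $H$ | $\log Z_5^{(2j-1)}+5L_{2j-1}$ |
| cubic $m$ to cubic $m'$ | $L_m$ | $\log Z_5-L_m$ | $\log Z_5$ | $\log Z_5+5L_{m'}$ |
| cubic $m$ to squared | $L_k$ | $\log Z_5-L_m$ | $\log Z_5$ | $3L_{k'}$ |

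After a squared shot, (8) gives $Z_3=1+o(1)$ and $Z_5=O(t_k^{-2})$. The first row therefore satisfies (i). Its value of $H^*$ is admissible because $L_k/\beta\le L_{k'}\le\beta L_k$ and $\beta<3$. The other rows satisfy (ii).

For the second row, fullness of level $j+1$ and (5) give

$$Z_5^{(2j-1)}\ge v_{j+1}\lambda_{j+1}^2\ge e^{-(6-7\eta)\ell_j}.\tag{10}$$

Hence $-(1-2\eta)\ell_j\le H^*\le3\ell_j+O(1)$. This is admissible because $H\le-(1-\eta)\ell_j+O(1)$. At the end of the window, the levels $i<j$ satisfy

$$w_i\le e^{L_k/100+o(\ell_j)}\,t_k^{-4}\lambda_i^{-7}\le e^{-1.52\ell_j}.$$

So (6) holds for the first cubic shot. After that shot, these levels have $v_i\lambda_i^2\le e^{-7\ell_j}$ by (c). If level $j$ is maintained, it satisfies the same bound by (8).

By (d), the maintained levels contribute at most $e^{-6.9\ell_j}$ to $Z_5$ for the rest of the episode. This is negligible beside (10). Every level with $2i\le m'$ is maintained, and the other levels change by a factor $1+o(1)$ during a window and a shot. This gives the third row and (6) for every later cubic shot. The value of $H^*$ is admissible because $L_m/3\le L_{m'}\le3L_m$.

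For the fourth row, (9) and (10) give $-6\ell_j\le\log Z_5\le-2\ell_j+O(1)$ and $Z_3=1+o(1)$. Since $L_m\le\ell_j$, the hypotheses of Lemma 4 follow.

Finally, just before the squared shot of index $k'$, the levels $i\le J$ with $2i\ge k'$ have $\psi_i\le1$, so their $v_i$ sum to $o(1)$. Those with $2i<k'$ have $v_i\le e^{o(L_k)}$. Thus $Z_3^{(k')}=1+o(1)$ and $\sum_{2i\le k'}w_i=o(t_{k'}^3)$, which gives (6).

### The total cost

From now on, let $\mu_i$ and $\nu_i$ count the requested *squared* shots of indices $2i-1$ and $2i$. Let $a_i$ be the cost of the latter, and put $m_i=1+\sum_{r\ge i}(\mu_r+\nu_r)$.

By (7), there are $O(m_i)$ squared shots and episodes of class $i$. At most $2m_{i+1}$ squared shots of index $2i$ are unrequested, and none is if $i=J$. By (e), for a suitable constant $K'$, the number

$$B_i=K'\Big(S_iM+\sum_{r\le i}t_{2r-1}m_r\Big)+\sum_{r<i}a_r$$

bounds the combined cost of the last windows of all rounds, the episodes of class at most $i$, and the squared shots of index below $2i$. The total cost is at most $B_J+a_J$.

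*Even indices.* Episodes of class above $i$ lower $\log v_i$ on balance. When level $i$ last requests index $2i$, the inequality $\psi_i>0$ shows that $\log v_i$ is at most $5\ell_i$ below its initial value. At most one requested shot of that index follows. Rules (a) and (b) give

$$a_i\le(\Gamma-1)B_i+O(\ell_it_{2i})\le(\Gamma-1)B_i+O(M),\tag{11}$$

because $t_{2J}=O(\kappa^{1/\beta})$.

*Odd indices.* We claim that

$$t_{2i-1}\mu_i=O\Big(S_iM+t_{2i}\sum_{i<r\le J}\ell_rm_r\Big).\tag{12}$$

This is clear for $i=1$. For $i>1$, assign to each shot counted by $\mu_i$ a request of level $i$ that it serves. By the recursion for $h_i$, at most $3\lambda_iS_iM\ell_i^2$ squared steps are followed by a state with $h_i\ge1$. Requests filed at those states contribute $O(S_iM)$ to (12).

Every other request is filed with $\psi_i<1-\eta\ell_i/2$, and $\psi_i$ rises by less than $1$ before it is served. The shot therefore raises $\psi_i$ by at least $\lambda_it_{2i-1}$ within the region $\psi_i\le-20$. Since $\psi_i$ starts at zero, its upward movement in this region is at most its downward movement there.

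By (c), (f) and the recursion for $h_i$, the downward movement not caused by requested squared shots of index $2i$ totals

$$P_i=O\Big(\lambda_iS_iM+\sum_{i<r\le J}\ell_rm_r\Big).$$

A requested squared shot of index $2i$ lowers $\psi_i$ by at most $8$. It reaches the region only if $\psi_i$ has already fallen by $12$ since its request. These waiting intervals are disjoint, so such shots contribute at most another $P_i$. This proves (12).

*Summation.* Let $\chi=\max_{i\le J}\Gamma^{-i}B_i$. Then $m_i\le\chi\Gamma^i/t_{2i-1}$, and (11) gives $\nu_i=O(\chi\Gamma^i/t_{2i})$. By (12),

$$t_{2i-1}m_i=t_{2i-1}(\mu_i+\nu_i+m_{i+1})\le O(S_iM)+O(e^{-\eta\ell_i})\chi\Gamma^i.$$

Consequently $B_1\le O(S_1M)+o(1)\chi$ and

$$B_{i+1}\le\Gamma B_i+O(S_iM)+O(e^{-\eta\ell_{i+1}})\chi\Gamma^i.$$

Dividing by $\Gamma^{i+1}$ and summing gives $\chi\le O(Jt_1M)+o(1)\chi$. The total cost is therefore $\Sigma=O(J\Gamma^Jt_1M)$.

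Now read the trajectory forward. In its first state, the weight at $\lambda_{J+1}=\Lambda/\kappa$ is at least half of the total, by (8). Along the trajectory, this weight is multiplied by at least $\exp(-3\lambda_{J+1}\Sigma)$. The norm never increases, by Lemma 1. The part of the trajectory with orders $p_0,\ldots,p_{N-1}$ thus satisfies

$$\|e_N\|^2\ge\tfrac12\exp(-3\Lambda\Sigma/\kappa)\,\|e_0\|^2.$$

Since $\Gamma^J\le(\log\kappa)^{\log\Gamma/\log\beta}$ and $M\le N+2\sqrt\kappa$, the theorem follows. ∎

The construction simplifies when the cubic runs have bounded length, as in ACX$^{3,2}$ and ACX$^{3,3,2}$. Keep only the small eigenvalue $\Lambda/\kappa$, take the constant $L_1$ so large that no run is $1$-long, and fire only squared shots of index $1$. Only the first row of the table is needed, and each step has bounded cost. The same conclusion then holds with a constant in place of $(\log\kappa)^{\gamma+\epsilon}$. Together with Lemma 1, this shows that such schemes need $\Theta(\kappa)$ mappings per digit in the worst case.

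## 5 Adaptive alternation

The trajectory above depends on knowing when each cubic run ends. An algorithm can instead end a run when the squared step is favorable. This needs no extra mapping, because $\sigma^{(2)}$ is available before $\Delta^3x$ is computed.

---

**Algorithm 2.** Proceed as in Algorithm 1, with one change. Before each cubic step of a block with $g=g(r)$, test whether $\sigma^{(2)}\ge g\,e^{\sqrt{\log g}}$. If so, skip the remaining cubic steps of the block.

---

**Theorem 3.** *There are absolute constants $c,\kappa_0>0$ such that, if $Q$ is symmetric with spectrum in $[1/\kappa,1]$ and $\kappa\ge\kappa_0$, Algorithm 2 satisfies, from every starting point,*

$$\|e_k\|\le2\exp\Big(-c\,\frac k\kappa\,e^{\sqrt{\log\kappa}/30}\Big)\|e_0\|\qquad(k\ge0).$$

**Proof.** The proof of Lemma 2 and the count of segments remain valid when blocks are shortened. Take

$$G=e^{\sqrt l/30},\qquad T_j=\kappa^{1/9}e^{3j\sqrt l},\qquad J=\lfloor\sqrt l/25\rfloor.$$

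Since $\xi^J/4>G$, the last hypothesis of Lemma 2 will imply that every slow segment has $\Sigma>GM$. The theorem then follows as in Section 3.

To verify that hypothesis, write $T=T_{j-1}$ and $g=g(r_j)$. The threshold $\vartheta=ge^{\sqrt{\log g}}$ lies between $Te^{\sqrt l/3}$ and $Te^{2\sqrt l}$. A block with step lengths at most $Gl^5T<\vartheta$ is therefore not shortened, and $q_3<\vartheta q_4$ before each of its cubic steps. Put $a=1/(40\vartheta)\ge G^2/T_j$, and suppose that no eigenvalue in $[a,1/T]$ is visible during the block.

We claim that, before some cubic step,

$$q_4^+\le32Tq_5^-+\kappa^{-12}.\tag{13}$$

If $q_0^+\ge2T\sigma^4q_5^-$ at every cubic step, then (4) multiplies $q_0^+$ by at most $1-1/(2T)$ each time. Since $g\ge30lT$, (13) follows.

Otherwise, take a step with $q_0^+<2T\sigma^4q_5^-$. If $q_5^+\le q_5^-$, then $q_4^+\le Tq_5^-$. If $q_5^+>q_5^-$, then $\sigma q_6^+\le q_5\le2q_5^+$. The ratios $q_{i+1}^+/q_i^+$ are nondecreasing in $i$ by the Cauchy–Schwarz inequality, so $q_4^+\le(2/\sigma)^4q_0^+\le32Tq_5^-$. This proves (13).

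At that step, $q_5^-\le a^2q_3+\kappa^{-12}$ and $q_4^-\le aq_3+\kappa^{-12}$. Slowness gives $q_3\ge\kappa^{-3}/4$. Hence $q_4/q_3\le33a+O(\kappa^{-8})<1/\vartheta$, a contradiction. ∎

## 6 Discussion

On symmetric positive definite systems, the choice between squared and cubic extrapolations changes the order of the worst-case complexity. Sequences with bounded cubic runs need order $\kappa$ mappings per digit. The best prescribed sequences gain a factor $(\log\kappa)^{\gamma+o(1)}$. With the spectrum normalized, one comparison per step gains more than any power of $\log\kappa$.

These results are asymptotic and assume exact arithmetic. The constants are large, so they do not predict timings at moderate condition numbers. Theorem 2 chooses the starting point after the orders and concerns iteration (1) without stabilization mappings. It leaves open whether an adaptive rule, or orders drawn at random independently of the starting point, can gain a power of $\kappa$ using only these two extrapolations.

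# Appendix

## A Proofs

**Proof of Lemma 4.** Here $O(\cdot)$ and $\asymp$ have absolute constants unless a subscript shows a dependence, and $o(1)$ refers to $\Lambda\to\infty$ with $C$ fixed. Each step has duration at most $\Lambda^{-1/3}$.

All roots used will satisfy $\theta\ge2/3$. For such $\theta$, the levels contribute $-(1+O(\lambda_1))Z_n\theta^{-n}$ to $\Phi$. Since $|1-\sigma|\le1-\lambda_1\sigma$, the weight $W_1$ never decreases and $Z_n/W_1$ never increases. There are at most $20\Lambda D$ steps, so $\log Z_n$ grows by at most $\delta D/10$ when $\lambda_1$ is small.

Call a step *free* if $Z_n\le100W_1$. Parts 1–4 concern free steps. Direct calculation shows that both $f_3$ and $f_5$ map

$$\begin{aligned}[-0.1,11.9]&\to[0.03,6.02],&[0.02,6.03]&\to[1.99,6],\\ [1.9,6.01]&\to[1.99,5.62],&[1.9,5.7]&\to[2.1,5.62].\end{aligned}\tag{14}$$

*1. Pair steps.* Assume $W_2=O_C(W_1)$. Let $\Phi_0$ be $\Phi$ without the term of the eigenvalue $C$, and let $\theta_0$ be its root in $(1,\Lambda)$. A *pair step* takes the root $\theta$ of $\Phi$ in $(1,C)$ if $\theta_0\le C$, and in $(C,\Lambda)$ otherwise. By monotonicity, $\theta_0$ lies between $\theta$ and $C$. There are three cases.

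* If $\theta_0\ge2C$, the equation $\Phi(\theta)=0$ gives
$$W_3\Big(\frac\Lambda{\Lambda-\theta}\Big)^n\asymp(W_1+C^nW_2)\theta^{-n}.\tag{15}$$
The ratio $W_2/W_1$ is multiplied by at most $64$.

* If $\theta_0\le2$, then $W_1=O(W_3)$. The omitted term is positive and is $O_C(W_3)$. The ratio $W_2/W_1$ is multiplied by at most $(C-2)^{-4}$.

* Otherwise $W_3\asymp_CW_1$, and the equation forces $\theta-1\asymp_C1$. The mean value theorem gives
$$W_2\Big|\frac C{C-\theta}\Big|^n=|\Phi_0(\theta)|\le O_C(W_1)|\theta-C|.$$
The new value of $W_2$ is therefore $O_C(W_1)$.

In all three cases,

$$\frac{\Lambda(\theta-1)}{\Lambda-\theta}\asymp_C\Big(\frac{W_1}{W_3}\Big)^{1/n},\qquad\text{and hence}\qquad z'=f_n(z)+o(1).\tag{16}$$

By (14), three pair steps take $z$ from $[-0.1,11.9]$ into $[1.9,5.7]$, where it stays.

If $z\ge0.02$, the first case applies and $\sigma\le\Lambda^{-0.003}$. The step then raises $\log W_1$ by $(2+o(1))p\sigma$, and $\log(W_2/W_1)$ by $(2+o(1))(C-1)p\sigma$.

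*2. Step lengths and duration.* Consider consecutive pair steps starting with $z\in[0.02,11.9]$. Suppose that $W_2/W_1$ varies by at most a factor $4$, or stays below $2C^{-5}$.

There are then fixed numbers $a\asymp_C1$ and $\mu\in[1,C]$ such that $W_1+C^nW_2\asymp a\mu^nW_1$ for both $n=3$ and $n=5$. In the second situation, take $a=\mu=1$. With $r=\log(aW_1/W_3)$, (15) gives

$$\sigma-\Lambda^{-1}\asymp\mu^{-1}e^{-r/n},\qquad r'=(n+1)\log(\Lambda/\mu)-r/n+O(1).$$

This recursion contracts. After $O(\log\log\Lambda)$ steps, whose lengths and durations total $o(1)$, we have $r=\bar z_\tau\log(\Lambda/\mu)+O(1)$. From then on,

$$\sigma\asymp\Lambda^{-1}\big(1+(\Lambda/\mu)^{1-\bar z_\tau/n}\big).\tag{17}$$

Thus $\sigma=O(\omega_\tau)$, and $\sigma\asymp\omega_\tau$ when $\mu=1$.

*3. Kicks and idling.* Suppose $z\in[1.9,5.7]$ and $|y|=O_C(1)$. At the root in $(1,C)$, the term of $W_3$ is negligible, so

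$$\frac{C(\theta-1)}{C-\theta}\asymp C^{y/n},\qquad y'=f_n(y)+O(1/\log C),\qquad z'=z+n+1+o(1).$$

A *kick* is this step followed by three pair steps. It returns $z$ to $[1.9,5.7]$, and $O_C(1)$ kicks make the state ready. From a ready state, a kick leaves $y\in[2.05,5.67]$ and raises $\log W_1$ by an amount between $4/C$ and $O(C^{-0.38})$.

After such a kick, *idling* means taking pair steps, with a new kick whenever $W_2/W_1$ has doubled since the last one. The state is ready between kicks. Suppose idling lasts for duration $d$ and uses $k$ kicks. Summing over its pair steps, Parts 1 and 2 give

$$k\le1+O(C)\sum\sigma,\qquad\sum\sigma\le O(C^{-0.9}d)+o(1)(k+1).$$

So $k\le2+O(C^{0.1}d)$, and idling raises $\log W_1$ by at most

$$C^{-1/4}(d+1).\tag{18}$$

*4. Recovery.* Start with $W_2,W_3\le W_1$, and with $\zeta=\log(W_1/W_3)$ and $\log(W_1/W_2)$ both $O(D)$. A *recovery* has three phases.

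First take pair steps until $z\in[1.9,5.7]$. By (16), this needs $O(\log D)$ steps. Until $z$ enters $[-0.1,11.9]$, only the first two cases of Part 1 occur, and the first never occurs twice in a row. Thus $W_2\le64W_1$ until then, and $W_2=O_C(W_1)$ during the at most three remaining steps.

Each of these steps replaces $\zeta$ by $-\zeta/n+O_\Lambda(1)$. It raises $\log W_1$ by at most $\frac43\max(0,-\zeta)+O_\Lambda(1)$. If $\zeta_0$ is the initial value, the total rise is at most

$$\tfrac43\zeta_0(3^{-1}+3^{-3}+\cdots)+O_\Lambda(\log D)=\tfrac12\zeta_0+O_\Lambda(\log D).\tag{19}$$

Next take pair steps as long as $W_2<C^{-5}W_1$. By Parts 1 and 2, this has duration $O(C^{-0.1}D)$ and raises $\log W_1$ by $O(D/C)$.

Finally, kick until the state is ready, and then kick once more. This takes $O_C(1)$ steps and adds $O_C(1)$ to $\log W_1$.

*5. A step that is not free.* Suppose $Z_n>100W_1$ and $W_2,W_3\le W_1$. Then $\Phi(2/3)<0$, so there is a root in $(2/3,1)$. At this root,

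$$0.9Z_n\theta^{-n}\le W_1(1-\theta)^{-n}\le2Z_n\theta^{-n}.$$

It follows that $W_1'\ge Z_n$ and $W_1'\asymp Z_n(Z_n/W_1)^{1/n}$. All later steps of this order are therefore free.

Put $u=\log(Z_n/W_1)$. After the step, $\log W_1\le\log Z_n+u/3+O(1)$, and $\zeta$ has risen by at most $4u/3+O_\Lambda(1)$. If $\zeta=O_\Lambda(1)$ before the step, then by (19) a recovery following it ends with

$$\log W_1\le\log Z_n+u+\delta D/4,\tag{20}$$

where $Z_n$ is the value before the step.

*6. Reaching $H^*$.* Let $d(\tau)$ be the remaining duration, and put

$$Y(\tau)=H^*-C^{-1/4}(d(\tau)+1).$$

Begin with a recovery. Then idle, adding a kick whenever $\log W_1<Y(\tau)$. Start no kick that cannot be finished within the interval. If a step is not free, interrupt the procedure, apply Part 5, and begin again with a recovery.

Since the initial state is spent, we have $W_2,W_3\le W_1$ and $\zeta=O_\Lambda(1)$ up to the first interruption. Under (i), only a squared step can cause an interruption. Under (ii), only a cubic step can do so during the first $D$ units of duration. In either case there is at most one interruption in that period. It has $u\le R-H\le10D$ and $\log Z_n\le R+\delta D/10$. By Part 4 and (20), a recovery therefore ends with

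$$\log W_1\le2R-H+\delta D/2<Y(\tau).$$

Uninterrupted kicking raises $\log W_1$ by at least $1/C$ per step on average, while $Y$ rises by at most $\Lambda^{-1/3}$ per step. Including the recoveries, $\log W_1$ thus reaches $Y$ within duration $D/2$. Afterwards it stays above $Y-o(1)$. From then on, $W_1$ exceeds $Z_n$ for every order that occurs in the interval, so there is no further interruption.

The final state is ready and has $\log W_1\ge H^*-C^{-1/4}-o(1)$. Applying (18) after the last kick caused by $\log W_1<Y$ gives $\log W_1\le H^*+O(C^{-0.38})$. Both errors are below $\delta$ for large $C$ and $\Lambda$. ∎
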